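# When Is Greedy Tensor Dimension Reduction Parsimonious? A Necessary and Sufficient Condition for Random Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Parsimonious tensor dimension reduction (pTDR) extracts rank-one directions from a tensor predictor one at a time. Its existing theory assumes a Kronecker covariance, and even then does not show that the $K$ directions of the model are found in $K$ steps. We determine when they are. We consider normal predictors whose modes are all large and whose covariance $\Sigma$ is well conditioned, with bounded partial transposes. The directions are independent and uniform, and each step is a global maximization. The answer depends on an explicit index $\rho_K(\Sigma)\ge1$. If the index tends to one, the procedure recovers all the directions in exactly $K$ steps, for every link that separates them, once the sample size is of larger order than the sum of the mode dimensions. Otherwise there is a link for which the first direction stays away from even the dimension folding space. The index equals one under a crossed Cauchy–Schwarz inequality, which holds under stationarity in one mode and for all sums of positive semidefinite Kronecker products. For matrices and $K\ge2$, the inequality is also necessary if parsimony is to survive changes of row and column coordinates and independent replication. It is the real analogue of one-copy undistillability in quantum information theory.

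**Keywords:** greedy algorithm, partial transpose, sufficient dimension reduction, tensor dimension reduction, weighted low-rank approximation

## 1 Introduction

Regression on a tensor predictor has too many coordinates to be handled by vectorization. Tensor methods reduce the number of parameters, but their theory usually requires the covariance of the predictor to be a Kronecker product. Two examples show how restrictive this is.

*Example 1: Multichannel recordings.* The predictor is a channel-by-time matrix. Stationarity in time is a natural assumption. A Kronecker covariance asks much more: all channels must have the same autocorrelation, and no channel may lead another.

*Example 2: Multi-tissue expression.* The predictor is a gene-by-tissue matrix. Independent sources of variation contribute separate Kronecker terms to its covariance, and measurement noise may have a different variance in every entry. The sum is not a Kronecker product.

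Sliced inverse regression (Li, 1991) was extended to tensors by Li et al. (2010) and Ding and Cook (2015). These methods estimate a dimension folding space, which can have dimension $K^m$ when the response depends on $K$ rank-one projections of an order-$m$ tensor. Xing, Zeng, Ye and Zhong (hereafter Xing et al.) proposed pTDR to remove this redundancy. Their sequential iterative dimension reduction algorithm (SIDR) repeatedly selects the rank-one direction that is most correlated with a transformed response. Their main theorem places the resulting space between the target and the folding space.

This leaves two questions. *First*, is the method parsimonious? Their theorem allows it to return all $K^m$ dimensions. *Second*, what does it require of the covariance? Their upper inclusion assumes a Kronecker product, although their simulations suggest that the method tolerates other covariances.

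Existing results on greedy approximation do not settle these questions. Rank-one deflation is exact for orthogonally decomposable tensors in the Euclidean norm (Zhang and Golub, 2001), but in general it can increase the rank (Stegeman and Comon, 2010). For general losses, the guarantees of Shalev-Shwartz et al. (2011) and Khanna et al. (2017) lose factors depending on a condition number, either in the rank or in the fit. A single SIDR step includes weighted rank-one approximation, which is NP-hard (Gillis and Glineur, 2011). Approximation algorithms for that problem include those of Razenshteyn et al. (2016) and Woodruff and Yasuda (2024), which exploit low rank of the weight matrix. Inner products for which truncation is optimal for *every* target are special; see Hoyos and Kileel (2026) for a characterization over $*$-algebras.

Following Hall and Li (1993), we ask instead what happens for most directions. We assume normal predictors, large modes, bounded spectra and independent uniform directions. In this setting we prove that globally maximized SIDR is parsimonious if and only if an index $\rho_K(\Sigma)$ tends to one (Theorem 3.2). For a matrix predictor, the index equals one whenever

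$$\operatorname{cov}(a^\top \mathbf X s,\ b^\top \mathbf X t)^2\le \operatorname{var}(a^\top \mathbf X t)\,\operatorname{var}(b^\top \mathbf X s)\quad\text{for all vectors }a,b,s,t. \tag{1}$$

This is the Cauchy–Schwarz inequality with $s$ and $t$ exchanged on the right. It holds in both examples, whatever the condition number. Conversely, any positive definite covariance that violates (1) produces, after a change of coordinates and independent replication, a model in which SIDR fails (Theorem 3.3).

The main tool is Theorem 3.1. The best low-rank approximation of a randomly rotated tensor, in the covariance norm, depends on all the rotations in a complicated way. We show that its error is nearly matched by factors that are linear functions of their own rotations. The proof uses an entropy estimate of Latała (2006). Small nets were previously used for optimization over product vectors by Brandão and Harrow (2015).

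## 2 Parsimonious Tensor Dimension Reduction

### 2.1 Model setup

Let $\mathbf X\in\mathbb R^{p_1}\otimes\cdots\otimes\mathbb R^{p_m}$, $m\ge2$, have mean zero and covariance $\Sigma$. Put $d=\prod_i p_i$ and $p=\min_i p_i$. We identify tensors with their vectorizations, and rank means CP rank. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We also write $\langle S,T\rangle_\Sigma=\langle S,\Sigma T\rangle$, with norm $\|\cdot\|_\Sigma$.

The pTDR model is

$$Y=g(\langle \mathbf X,\beta_1\rangle,\dots,\langle \mathbf X,\beta_K\rangle,\varepsilon),\qquad \beta_k=b_k^{(1)}\otimes\cdots\otimes b_k^{(m)}, \tag{2}$$

where the $b_k^{(i)}$ are unit vectors and $\varepsilon$ is independent of $\mathbf X$. The folding space is $\mathcal D=\bigotimes_i\operatorname{span}(b_1^{(i)},\dots,b_K^{(i)})$.

The *partial transpose* $\Sigma^{\Gamma_i}$ is the symmetric matrix defined by

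$$\langle a\otimes S,\ \Sigma^{\Gamma_i}(b\otimes T)\rangle=\langle b\otimes S,\ \Sigma(a\otimes T)\rangle .$$

Here $a,b$ occupy mode $i$ and $S,T$ occupy the other modes.

### 2.2 The SIDR estimator

Divide the range of $Y$ into fixed slices $I_1,\dots,I_H$, with probabilities $P_h$ and means $\mu_h=\mathrm E(\mathbf X\mid Y\in I_h)$. Let $M=\sum_hP_h\mu_h\mu_h^\top$. Let $\widehat M$ and $\widehat\Sigma$ be the usual centered estimates from $n$ observations, and put

$$Q(W)=\frac{\langle W,MW\rangle}{\langle W,\Sigma W\rangle},\qquad \widehat Q(W)=\frac{\langle W,\widehat MW\rangle}{\langle W,\widehat\Sigma W\rangle}.$$

Given $\widehat\gamma_1,\dots,\widehat\gamma_k$, let $\widehat{\mathcal F}_k$ be their span and $\widehat\Pi_k$ the $\widehat\Sigma$-orthogonal projection onto it, with $\widehat\Pi_0=0$. The sample version of criterion (6) of Xing et al. has optimal value

$$\widehat\lambda_{k+1}=\sup\{\widehat Q(\gamma-\widehat\Pi_k\gamma):\ \gamma\text{ of rank one},\ \gamma\notin\widehat{\mathcal F}_k\}.$$

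We let $\widehat\gamma_{k+1}$ be any unit rank-one tensor that comes within $o_P(1)$ of this supremum.

### 2.3 Linear rules and the parsimony index

Normalize $\operatorname{tr}\Sigma=d$, and put $\phi(A)=\operatorname{tr}(\Sigma A)/\operatorname{tr}\Sigma$. Let $U_i=(u_1^{(i)},\dots,u_K^{(i)})$, $i=1,\dots,m$, be independent uniform orthonormal $K$-frames in $\mathbb R^{p_i}$. Write $U=\bigotimes_iU_i$, and $u_{\mathbf k}=\bigotimes_iu^{(i)}_{k_i}$ for $\mathbf k\in\{1,\dots,K\}^m$. A *core* is a $K\times\cdots\times K$ array $C$, and $UC=\sum_{\mathbf k}C_{\mathbf k}u_{\mathbf k}$ is its random rotation. Define

$$e_r(C)=\inf_{\operatorname{rank}Z\le r}\|Z-UC\|_\Sigma^2 .$$

A *linear rule* of rank $r$ is specified by nonrandom $p_i\times p_i$ matrices $A^{(i)}_{s,k}$. It returns

$$Z=\sum_{s=1}^r\bigotimes_{i=1}^m\Big(\sum_{k=1}^KA^{(i)}_{s,k}u_k^{(i)}\Big)=\sum_{\mathbf k}A_{\mathbf k}u_{\mathbf k},\qquad A_{\mathbf k}=\sum_{s=1}^r\bigotimes_{i=1}^m A^{(i)}_{s,k_i}.$$

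Since $\mathrm E\,u_{\mathbf k}u_{\mathbf l}^\top=1\{\mathbf k=\mathbf l\}I/d$, its mean squared error is

$$\mathrm E\|Z-UC\|_\Sigma^2=\sum_{\mathbf k}\phi\{(A_{\mathbf k}-C_{\mathbf k}I)(A_{\mathbf k}-C_{\mathbf k}I)^\top\}. \tag{3}$$

Let $\Delta_r(C)$ be the infimum of (3) over linear rules of rank $r$. The *parsimony index* is

$$\rho_K(\Sigma)=\sup\frac{\sum_{k}\phi(A_{k\cdots k})}{\{\sum_{\mathbf k}\phi(A_{\mathbf k}A_{\mathbf k}^\top)\}^{1/2}}, \tag{4}$$

where the supremum is over nonzero linear rules of rank one.

Suppose that $C$ is diagonal with entries $\pm1$. Absorbing the signs into the first mode and optimizing the scale in (3) gives

$$\Delta_1(C)=K-\rho_K(\Sigma)^2. \tag{5}$$

Hence $\rho_K\le\sqrt K$. The rule that returns $u_{1\cdots1}$ shows that $\rho_K\ge1$.

## 3 Theoretical results

### 3.1 Main Conditions

**Condition 1** (Bounded Spectrum Condition). *We have $\operatorname{tr}\Sigma=d$, $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, and $\|\Sigma^{\Gamma_i}\|\le\kappa$ for every $i$.*

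**Condition 2** (Sampling Condition). *The numbers $m,K,H,\kappa$ are fixed, while $p\to\infty$, $\log d=o(p^{1/3})$ and $n/\sum_ip_i\to\infty$. The $b_k^{(i)}$ are independent and uniform on their spheres. Given them, the observations are i.i.d. from (2) with $\mathbf X\sim N(0,\Sigma)$, and the $P_h$ are bounded below by a positive constant.*

By normality, $\sqrt{P_h}\,\mu_h=\sum_kv_{kh}\Sigma\beta_k$ for some numbers $v_{kh}$. With $v_k=(v_{k1},\dots,v_{kH})^\top$, we have

$$\langle W,MW\rangle=\Big|\sum_k\langle W,\beta_k\rangle_\Sigma\,v_k\Big|^2. \tag{6}$$

**Condition 3** (Separation Condition). *For some fixed $\tau>0$, with probability tending to one, $|v_k|\ge\tau$ for all $k$ and $|v_k\pm v_l|\ge\tau$ for all $k\ne l$.*

**Condition 4** (Crossed Covariance Condition). *For some mode $i$, all $a,b\in\mathbb R^{p_i}$ and all rank-one tensors $S,T$ in the other modes,*

$$|\langle a\otimes S,\ b\otimes T\rangle_\Sigma|\le\|a\otimes T\|_\Sigma\,\|b\otimes S\|_\Sigma .$$

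**Remark 3.1:** The usual coverage condition asks that the $v_k$ be linearly independent. In its uniform form, it implies Condition 3. Condition 3 is weaker, and can hold for a binary response with any $K$.

**Remark 3.2:** The definition of the partial transpose gives, for $Z=a\otimes T-b\otimes S$,

$$\langle Z,\Sigma^{\Gamma_i}Z\rangle=\|a\otimes T\|_\Sigma^2+\|b\otimes S\|_\Sigma^2-2\langle a\otimes S,b\otimes T\rangle_\Sigma. \tag{7}$$

Rescaling $a$ by a real number shows that Condition 4 holds in mode $i$ if and only if (7) is always nonnegative. In particular, it holds when $\Sigma^{\Gamma_i}\succeq0$, which is the criterion of Peres (1996). For $m=2$, it says that $\Sigma^{\Gamma_1}$ is nonnegative on matrices of rank at most two. The complex version of this property is one-copy undistillability (Horodecki et al., 1998; DiVincenzo et al., 2000). Inequalities of the same crossed type appear in Hillery and Zubairy (2006).

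### 3.2 Main results

The first theorem is nonasymptotic. Below, $c_m$ depends only on $m$.

**Theorem 3.1.** *(Linearization) Assume Condition 1 and $p\ge K+r$, and put*

$$\epsilon=c_m\kappa^2(K+r)^2\sqrt{\log d}\;p^{-1/6}.$$

*Then $\mathrm E\,e_r(C)\le\Delta_r(C)$ for every core $C$. Moreover, with probability at least $1-m\exp(-p^{2/3})$, all cores simultaneously satisfy*

$$e_r(C)\ge(1-\epsilon)\Delta_r(C),\qquad \big|\,\|UC\|_\Sigma^2-|C|^2\big|\le\epsilon|C|^2. \tag{8}$$

Our main result follows.

**Theorem 3.2.** *(Parsimony Criterion) Assume Conditions 1 and 2.*

*(i) Suppose that $\rho_K(\Sigma)\to1$. For every model satisfying Condition 3, there are a random permutation $\sigma$ and random signs $s_k$ such that*

$$\max_{k\le K}|\widehat\gamma_k-s_k\beta_{\sigma(k)}|=o_P(1),\qquad \min_{k\le K}\widehat\lambda_k\ge\tau^2-o_P(1),\qquad \widehat\lambda_{K+1}=o_P(1).$$

*Thus SIDR, stopped when its optimal value falls below any fixed threshold in $(0,\tau^2)$, selects exactly $K$ directions with probability tending to one.*

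*(ii) Suppose that $\limsup\rho_K(\Sigma)>1$. There are a model satisfying Condition 3 and the coverage condition, a constant $c>0$, and a subsequence along which*

$$\Pr\{\operatorname{dist}(\widehat\gamma_1,\mathcal D)\ge c\}\to1.$$

In case (ii), $\widehat\gamma_1$ belongs to every later $\widehat{\mathcal F}_k$. So parsimony and the folding inclusion both fail, and no stopping rule can repair them.

We next identify the covariances with index one. Let $\Sigma_0\succ0$ be a covariance on $\mathbb R^{q_1}\otimes\cdots\otimes\mathbb R^{q_m}$. Choose invertible matrices $G_i$, put $G=\bigotimes_iG_i$, and let $\Sigma_1$ be the normalized multiple of $G^\top\Sigma_0G$. A *tiling* of $\Sigma_0$ is the covariance of an $N\times\cdots\times N$ array of independent blocks, each with covariance $\Sigma_1$. Its partial transposes are the corresponding direct sums of those of $\Sigma_1$. It therefore satisfies Condition 1 with $\kappa$ independent of $N$, and Theorem 3.2 applies as $N\to\infty$. The matrices $G_i$ are included because the SIDR criterion is equivariant under them: they only change the coordinates in which the directions are uniform.

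**Theorem 3.3.** *(Covariance Characterization)*

*(i) If $\Sigma\succ0$ satisfies Condition 4, then $\rho_K(\Sigma)=1$ for every $K$.*

*(ii) Every tiling of $\Sigma_0$ has $\rho_K=1$ if and only if*

$$\sum_{k=1}^K\langle a_{k\cdots k},x\rangle_{\Sigma_0}\le\Big(\sum_{\mathbf k}\|a_{\mathbf k}\|^2_{\Sigma_0}\Big)^{1/2}\|x\|_{\Sigma_0} \tag{9}$$

*for all rank-one $x$ and all vectors $a_k^{(i)}$, where $a_{\mathbf k}=\bigotimes_ia^{(i)}_{k_i}$. If (9) fails, some choice of the $G_i$ gives $\inf_N\rho_K>1$.*

*(iii) For $m=2$ and $K\ge2$, inequality (9) is equivalent to (1) for $\Sigma_0$.*

Independent directions are nearly orthogonal in each mode. The last theorem concerns arbitrary configurations inside a random folding space, including those with shared or correlated factors. Let $e_r^0(C)$ be the squared Euclidean distance from $C$ to the arrays of rank at most $r$.

**Theorem 3.4.** *(Arbitrary Configurations) Under the assumptions of Theorem 3.1, suppose that either*

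*(a) $\Sigma$ is a sum of Kronecker products of $m$ positive semidefinite matrices, or*

*(b) $m=2$, $r=1$ and (1) holds.*

*Then, on the event of Theorem 3.1, every core satisfies*

$$(1-\epsilon)e_r^0(C)\le e_r(C)\le(1+\epsilon)e_r^0(C).$$

*The upper bound remains valid when the approximation is restricted to the range of $U$.*

For matrices, this says that the ordinary truncated singular value decomposition is nearly optimal in the $\Sigma$-norm when $\epsilon$ is small.

## 4 Analytical Study

We examine four covariance structures. All the conclusions of this section are exact.

**Case I: stationary covariance structure.** Suppose that $\mathbf X$ is stationary along mode $i$, with arbitrary dependence in the other modes. Then $\Sigma^{\Gamma_i}$ is the covariance of the array reversed along mode $i$. It has the same eigenvalues as $\Sigma$, so Condition 4 holds. For matrices, $\Sigma^{\Gamma_1}=\Sigma^{\Gamma_2}$, so the bounds on the partial transposes in Condition 1 are automatic. This covers Example 1.

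**Case II: variance component structure.** Suppose that $\Sigma$ is a sum of any number of Kronecker products of positive semidefinite matrices. Then $\Sigma^{\Gamma_i}=\Sigma$ for every $i$, and the same conclusions hold for every $m$. This covers Example 2, including independent entries with an arbitrary variance profile $V$. In that case $\Sigma(u\otimes v)=\operatorname{diag}(u)V\operatorname{diag}(v)$ almost surely has the same rank as $V$. If this rank exceeds one, no Kronecker standardization puts the slice means in the folding space, even for $K=1$. Theorem 3.2(i) nevertheless applies.

**Case III: mildly conditioned structure.** Every covariance with condition number at most 3 satisfies Condition 4. Scale its spectrum into $[1,3]$. By the singular value decomposition, the tensor $Z$ in (7) can be rewritten as $\sigma_1a\otimes T-\sigma_2b\otimes S$ with unit $a\perp b$ and unit $S\perp T$. Identity (7) does not require $S,T$ to have rank one. Since $\|\Sigma-2I\|\le1$, it gives

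$$\langle Z,\Sigma^{\Gamma_i}Z\rangle\ge\sigma_1^2+\sigma_2^2-2\sigma_1\sigma_2\ge0.$$

The constant 3 is sharp for Condition 4. Add $\sqrt\theta\,\xi I_2$, with $\xi$ standard normal, to an independent $2\times2$ matrix of white noise. The condition number is $1+2\theta$. Since $\operatorname{cov}(X_{11},X_{22})=\theta$ and $\operatorname{var}X_{12}=\operatorname{var}X_{21}=1$, inequality (1) fails for $\theta>1$. The same constant arises for two-qubit states (Verstraete et al., 2001).

**Case IV: latent diagonal structure.** The index can approach its largest possible value. Let each $K\times K$ block be $\xi\operatorname{diag}(1,t,\dots,t)$ plus white noise of variance $\eta$. In both modes take $A_1=\mathbf e_1\mathbf e_1^\top$ and $A_k=t^{-1/2}\mathbf e_k\mathbf e_1^\top$ for $k\ge2$, where the $\mathbf e_k$ are coordinate vectors. As $\eta\to0$, the ratio in (4) tends to

$$\big[K/\{1+(K-1)t^2\}\big]^{1/2},$$

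which is close to $\sqrt K$ for small $t$. The predictor contains $K$ near-copies of one field, and this lets a single rank-one direction imitate $\beta_1+\cdots+\beta_K$.

## 5 Discussions

For random directions in high dimensions, pTDR does not need a Kronecker covariance. Within Conditions 1–3, it needs exactly that $\rho_K\to1$.

The results have several limits. They concern global maximizers, and we have not proved that alternating updates from a random start find them. We stop by a threshold and do not analyze the sequential test of Xing et al. All modes must be large, which excludes data with only three or four tissues. Finally, some assumption on the directions is unavoidable. With $\Sigma=I$, $m=2$ and a binary response, the first population direction is the leading singular pair of a combination of the $\beta_k$, and this need not be one of them.

## 6 Appendix: proofs of main theorems

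The letter $c$ denotes positive constants that may change from line to line.

### A.1 Proof of Theorem 3.1

We use three published results. Here $g,g'$ are independent standard normal vectors, and $B$ is the unit ball of $\mathbb R^q$.

**(R1)** (Tropp, 2015, Theorem 4.1.1.) If the $\ell\times\ell$ matrices $F_t$ satisfy $\|\sum_tF_tF_t^\top\|\le v$ and $\|\sum_tF_t^\top F_t\|\le v$, then $\mathrm E\|\sum_tg_tF_t\|\le\{2v\log(2\ell)\}^{1/2}$.

**(R2)** (Latała, 2006, Corollary 2.) Let $\nu$ be a norm on $q\times q$ matrices, and let $0<t\le1$. In the distance $\nu(xy^\top-x'y'^\top)$, the set $B\times B$ is covered by at most $\exp(ct^{-2})$ balls of radius

$$t\sup_{x\in B}\mathrm E\nu(xg^\top)+t\sup_{y\in B}\mathrm E\nu(gy^\top)+t^2\,\mathrm E\nu(gg'^\top).$$

The constant $c$ is absolute. For a seminorm, add a small multiple of the Euclidean norm, which increases the radius arbitrarily little.

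**(R3)** (Concentration on $SO(q)$; Meckes, 2019, Chapter 5.) If $K<q$ and $f$ is a 1-Lipschitz function of a uniform orthonormal $K$-frame in $\mathbb R^q$, then $\Pr(f\le\mathrm Ef-t)\le2\exp(-cqt^2)$, with $c$ absolute.

Fix a mode $i$ and put $q=p_i$. Define a linear map $\Phi$ on $q\times q$ matrices by

$$\langle S,\Phi(xy^\top)T\rangle=\langle x\otimes S,\ y\otimes T\rangle_\Sigma,$$

and let $\nu(A)=\|\Phi(A)\|$. Then $\nu(A^\top)=\nu(A)$ and $\nu(xy^\top)\le\kappa|x||y|$.

**Lemma A.1.** *The set $B\times B$ can be partitioned into at most $\exp(cq^{2/3})$ cells, within each of which*

$$\nu(xy^\top-x'y'^\top)\le c\kappa\sqrt{\log d}\;q^{-1/6}.$$

*Proof.* For $x\in B$, put $F_t=\Phi(x\mathbf e_t^\top)$. Then

$$\sum_t|F_t^\top S|^2=|\Sigma(x\otimes S)|^2\le\kappa^2|S|^2,\qquad \sum_t|F_tT|^2=|\Sigma^{\Gamma_i}(x\otimes T)|^2\le\kappa^2|T|^2.$$

The matrices $F_t$ have size $d/q\le d/2$. So (R1) gives $\mathrm E\nu(xg^\top)\le\kappa\sqrt{2\log d}$, and the same bound holds for $\mathrm E\nu(gx^\top)$. Conditioning on $g$ gives $\mathrm E\nu(gg'^\top)\le\kappa\sqrt{2q\log d}$. Apply (R2) with $t=q^{-1/3}$. □

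The next lemma replaces arbitrary additional columns by functions of an independent frame. Put $J=K+r$.

**Lemma A.2.** *With probability at least $1-\exp(-q^{2/3})$, the frame $U_i$ has the following property. Let $W=(w_1,\dots,w_J)$ be any orthonormal frame whose first $K$ columns are $U_i$. Let $\widetilde U$ be an independent uniform $K$-frame. There is a $q\times J$ matrix $\widetilde W$, a measurable function of $\widetilde U$ with first $K$ columns $\widetilde U$, such that $\|\widetilde W\|\le\sqrt2$ and*

$$\max_{j,l}\ \nu\big(w_jw_l^\top-\mathrm E\,\widetilde w_j\widetilde w_l^\top\big)\le\eta_i:=c\kappa J\sqrt{\log d}\;q^{-1/6}. \tag{A.1}$$

*The expectation is over $\widetilde U$ only.*

*Proof.* Classify the orthonormal $J$-frames according to the cells of Lemma A.1 that contain the pairs $(w_j,w_l)$. Taking closures gives compact classes $\mathcal W_1,\dots,\mathcal W_L$, with $\log L\le cJ^2q^{2/3}$. Within each class, the bound of Lemma A.1 holds for every $j,l$.

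Let $E_a$ be the compact set of $K$-frames obtained from $\mathcal W_a$ by keeping the first $K$ columns. Call $a$ *light* if $E_a$ has probability less than $L^{-1}\exp(-q^{2/3})$. The union of the light sets has probability at most $\exp(-q^{2/3})$.

Suppose that $U_i$ lies outside this union. Then every completion $W$ belongs to a class $\mathcal W_a$ that is not light. Let $f(\widetilde U)=\operatorname{dist}(\widetilde U,E_a)$. By (R3),

$$L^{-1}\exp(-q^{2/3})\le\Pr(f=0)\le2\exp\{-cq(\mathrm Ef)^2\},$$

so $\mathrm Ef\le cJq^{-1/6}$.

By compactness, we can choose measurably a frame $W'=(U',A')\in\mathcal W_a$ with $|U'-\widetilde U|=f(\widetilde U)$. Put $\widetilde W=(\widetilde U,A')$. Each of its two blocks has orthonormal columns, so $\|\widetilde W\|\le\sqrt2$. Since $W$ and $W'$ lie in the same class, and all the columns are unit vectors,

$$\nu(w_jw_l^\top-\widetilde w_j\widetilde w_l^\top)\le c\kappa\sqrt{\log d}\;q^{-1/6}+2\kappa f(\widetilde U).$$

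Take expectations and use the convexity of $\nu$. □

*Proof of Theorem 3.1.* Every linear rule returns a tensor of rank at most $r$, so $\mathrm E\,e_r(C)\le\Delta_r(C)$.

Now fix frames for which Lemma A.2 holds in every mode. This event has the stated probability. Take any core $C$ and any $Z=\sum_{s\le r}\bigotimes_iz_s^{(i)}$. Complete $U_i$ to an orthonormal $J$-frame $W_i$ whose range contains the vectors $z_s^{(i)}$, and write $z_s^{(i)}=W_iy_s^{(i)}$. Pad $C$ with zeros and put

$$D=\sum_s\bigotimes_iy_s^{(i)}-C.$$

Then $(\bigotimes_iW_i)D=Z-UC$ and $|D|=|Z-UC|$.

Let the $\widetilde W_i$ be given by Lemma A.2, with independent $\widetilde U_1,\dots,\widetilde U_m$. We replace $W_i$ by $\widetilde W_i$ one mode at a time. When mode $i$ is replaced, condition on the matrices in the other modes. The tensor then has the form $\sum_jw_j\otimes S_j$, with $\sum_j|S_j|^2\le2^{m-1}|D|^2$. Its squared $\Sigma$-norm is

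$$\sum_{j,l}\langle S_j,\Phi(w_jw_l^\top)S_l\rangle.$$

By (A.1), replacing $w_j$ by $\widetilde w_j$ and taking the expectation changes this by at most $\eta_i(\sum_j|S_j|)^2\le2^{m-1}J\eta_i|D|^2$. Summing over the modes gives

$$\Big|\,\|Z-UC\|_\Sigma^2-\mathrm E\|\widetilde Z-\widetilde UC\|_\Sigma^2\Big|\le\frac\epsilon\kappa\,|Z-UC|^2. \tag{A.2}$$

Here $\widetilde U=\bigotimes_i\widetilde U_i$ and $\widetilde Z=\sum_s\bigotimes_i\widetilde z_s^{(i)}$, and the factor $\widetilde z_s^{(i)}=\widetilde W_iy_s^{(i)}$ depends only on $\widetilde U_i$.

The coordinates of the tensors $\sqrt d\,\widetilde u_{\mathbf k}$ form an orthonormal family of random variables. Project each coordinate of $\widetilde Z-\widetilde UC$ onto their span. Because the modes are independent, the result is

$$\sum_{\mathbf k}(A_{\mathbf k}-C_{\mathbf k}I)\widetilde u_{\mathbf k},\qquad\text{where } A^{(i)}_{s,k}=p_i\,\mathrm E\big[\widetilde z_s^{(i)}\widetilde u_k^{(i)\top}\big].$$

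This is the error of a linear rule. The projection commutes with multiplication by $\Sigma^{1/2}$, so Bessel's inequality gives $\mathrm E\|\widetilde Z-\widetilde UC\|_\Sigma^2\ge\Delta_r(C)$.

Since $|\cdot|^2\le\kappa\|\cdot\|_\Sigma^2$, (A.2) now yields $(1+\epsilon)\|Z-UC\|_\Sigma^2\ge\Delta_r(C)$. This proves the first part of (8). For the second, take all $z_s^{(i)}=0$ in (A.2) and use $\mathrm E\|\widetilde UC\|_\Sigma^2=|C|^2$. □

### A.2 Proof of Theorem 3.2

For a rank-one tensor $\gamma$ with $\|\gamma\|_\Sigma=1$, write $z_k=\langle\gamma,\beta_k\rangle_\Sigma$. Suprema over $\gamma$ refer to such tensors.

**Lemma A.3.** *Under Conditions 1 and 2, the following hold.*

*(a) $\langle\beta_k,\beta_l\rangle_\Sigma=1\{k=l\}+o_P(1)$.*

*(b) For every choice of signs $s_k$, $\sup_\gamma(\sum_ks_kz_k)^2=\rho_K^2+o_P(1)$.*

*(c) For $j\ne l$, the contraction of $\Sigma\beta_l$ with $b_j^{(i)}$ in mode $i$ has norm $o_P(1)$.*

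*(d) Uniformly over $W$ of rank at most $K+1$,*

$$|\langle W,(\widehat\Sigma-\Sigma)W\rangle|+|\langle W,(\widehat M-M)W\rangle|=o_P(1)|W|^2.$$

*Proof.* Apply the Gram–Schmidt process to $b_1^{(i)},\dots,b_K^{(i)}$. This produces independent uniform frames $U_i$ with $\beta_k=u_{k\cdots k}+o_P(1)$, and $\mathcal D$ is the range of $U$. Under Condition 2 we have $\epsilon\to0$, so (8) proves (a).

Let $C$ be the diagonal core with entries $s_k$. Theorem 3.1 gives

$$\mathrm E|e_1(C)-\Delta_1(C)|\le2\,\mathrm E\{\Delta_1(C)-e_1(C)\}_+\le2K\{\epsilon+m\exp(-p^{2/3})\}\to0.$$

Also $\sup_\gamma\langle\gamma,UC\rangle_\Sigma^2=\|UC\|_\Sigma^2-e_1(C)$. Together with (5) and (8), this proves (b).

For (c), the vector $b_j^{(i)}$ is independent of $\beta_l$. The squared norm therefore has mean at most $\kappa^2/p_i$.

For (d), condition on the directions. For unit rank-one $x,x'$, consider the sample means of

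$$\langle\mathbf X,x\rangle\langle\mathbf X,x'\rangle\qquad\text{and}\qquad\langle\mathbf X,x\rangle1\{Y\in I_h\}.$$

The summands have bounded sub-exponential norms. By Bernstein's inequality, a deviation of size $t\le1$ has probability at most $2\exp(-cnt^2)$. The deviations are multilinear in the factors of $x$ and $x'$. Their supremum is thus at most twice their maximum over a product of $1/(4m)$-nets, which has $\exp(c\sum_ip_i)$ points. Hence the supremum is $o_P(1)$.

A tensor $W$ of rank at most $K+1$ is a combination of at most $(K+1)^m$ orthonormal rank-one tensors. Its coefficients have absolute sum at most $(K+1)^{m/2}|W|$. Finally, the slice frequencies are consistent and their limits are bounded away from zero. This proves (d). □

*Proof of part (i).* We work on events of probability tending to one on which Condition 3 holds and all the $o_P(1)$ terms above, including the optimization errors, are bounded by a deterministic null sequence. It suffices to argue along an arbitrary sequence of outcomes in these events. Every $o(1)$ below is uniform in $\gamma$.

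By (b), maximized over the signs,

$$\sum_k|z_k|\le1+o(1). \tag{A.3}$$

By (a), (6) and $M\preceq\Sigma$, the vectors $v_k$ are bounded.

We use induction on $k$. Suppose, after relabeling and changing signs, that $\widehat\gamma_j=\beta_j+o(1)$ for $j\le k$. Put $W=\gamma-\widehat\Pi_k\gamma$. All tensors in the span of $\widehat{\mathcal F}_k$ and $\gamma$ have rank at most $K+1$, so (d) applies on this span. The normal equations and (a) give

$$W=\gamma-\sum_{j\le k}z_j\beta_j+o(1),\qquad \langle W,\beta_j\rangle_\Sigma=o(1)|W|\quad(j\le k). \tag{A.4}$$

Consequently, by (6),

$$\widehat Q(W)=\frac{\big|\sum_{l>k}\langle W,\beta_l\rangle_\Sigma v_l\big|^2}{\|W\|_\Sigma^2}+o(1). \tag{A.5}$$

If $k=K$, this proves $\widehat\lambda_{K+1}=o(1)$.

Suppose that $k<K$, and put $v_*=\max_{l>k}|v_l|$. Taking $\gamma$ proportional to the corresponding $\beta_l$ shows that

$$\widehat\lambda_{k+1}\ge v_*^2-o(1)\ge\tau^2-o(1). \tag{A.6}$$

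We first exclude directions for which $W$ is small. Let $\Pi_i$ project mode $i$ orthogonally onto the span of the mode-$i$ factors of $\widehat\gamma_1,\dots,\widehat\gamma_k$, and let $\Pi_i^\perp=I-\Pi_i$. These factors are within $o(1)$, up to sign, of the nearly orthonormal vectors $b_1^{(i)},\dots,b_k^{(i)}$. So (c) gives $|\Pi_i\Sigma\beta_l|=o(1)$ for $l>k$.

Decompose

$$W=\Pi_1W+\Pi_1^\perp\Pi_2W+\Pi_1^\perp\Pi_2^\perp W.$$

Each of the first two terms has inner product $o(1)|W|$ with $\Sigma\beta_l$. For the third, $\Pi_i^\perp W=\Pi_i^\perp\gamma$ and $\gamma$ has rank one, so

$$|\Pi_1^\perp\Pi_2^\perp W|=\frac{|\Pi_1^\perp\gamma|\,|\Pi_2^\perp\gamma|}{|\gamma|}\le\sqrt\kappa\,|W|^2.$$

Thus (A.5) is at most $c|W|^2+o(1)$. By (A.6), $|W|$ is bounded away from zero for the selected direction.

Now let $\gamma=\widehat\gamma_{k+1}/\|\widehat\gamma_{k+1}\|_\Sigma$. Pass to a subsequence along which the labels are constant and $z$ and the $v_l$ converge. Use the same letters for the limits, and put $t=\sum_{j\le k}|z_j|$. From (A.3)–(A.6),

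$$0<v_*^2\Big(1-\sum_{j\le k}z_j^2\Big)\le\Big|\sum_{l>k}z_lv_l\Big|^2\le v_*^2(1-t)^2.$$

Hence $t<1$ and $1-t^2\le(1-t)^2$, which forces $t=0$. It follows that $|\sum_{l>k}z_lv_l|=v_*$.

This sum is a convex combination of $0$ and the points $\operatorname{sign}(z_l)v_l$. All these points lie in the Euclidean ball of radius $v_*$, and those with nonzero weight are distinct by Condition 3. Since the ball is strictly convex, one of them has weight one. Thus $|z_l|=1$ for some $l>k$.

By (a), $\|\gamma\mp\beta_l\|_\Sigma^2=2-2|z_l|+o(1)\to0$. Every subsequence has a further subsequence with this property. Therefore $\widehat\gamma_{k+1}$ is within $o(1)$ of one of the remaining $\pm\beta_l$, which completes the induction. □

*Proof of part (ii).* Choose a subsequence and constants $\delta\in(0,1)$ and $c_0>0$ such that $(1-\delta)\rho_K^2\ge1+c_0$ along it. Put $T=\sum_k\beta_k$. Using randomization independent of $\mathbf X$, define

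$$Y=\begin{cases}(0,\ \operatorname{sign}\langle\mathbf X,T\rangle)&\text{with probability }1-\delta,\\ (k,\ \operatorname{sign}\langle\mathbf X,\beta_k\rangle)&\text{with probability }\delta/K,\quad k=1,\dots,K.\end{cases}$$

Each value of $Y$ is a slice. For normal $\mathbf X$ and any tensor $S\neq 0$,

$$\mathrm E(\mathbf X\mid\langle\mathbf X,S\rangle>0)=\sqrt{2/\pi}\;\Sigma S/\|S\|_\Sigma.$$

The slices $(k,\pm)$ contribute only to $v_k$, and their contributions are bounded away from zero. So coverage and Condition 3 hold.

By Lemma A.3(a) and (d), uniformly in $\gamma$,

$$\frac{\pi K}{2}\,\widehat Q(\gamma)=(1-\delta)\Big(\sum_kz_k\Big)^2+\delta\sum_kz_k^2+o_P(1). \tag{A.7}$$

The same formula holds for $Q$. By Lemma A.3(b), the supremum of (A.7) is at least $1+c_0-o_P(1)$.

On the other hand, a rank-one $\gamma\in\mathcal D$ has the form $U(y_1\otimes\cdots\otimes y_m)$. By (8), $\prod_i|y_i|=1+o_P(1)$ and $z_k=\prod_iy_{ik}+o_P(1)$. The Cauchy–Schwarz inequality gives $\sum_k|z_k|\le1+o_P(1)$. Hence (A.7) is at most $1+o_P(1)$ on such tensors.

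The Euclidean projection of $\widehat\gamma_1$ onto $\mathcal D$ has rank at most one. The function $Q$ is Lipschitz on $\{1/2\le|W|\le1\}$, with a constant depending only on $\kappa$. The gap between the two bounds therefore keeps $\widehat\gamma_1$ at a fixed positive distance from that projection, with probability tending to one. □

### A.3 Proof of Theorem 3.3

We first record two implications that hold for any positive definite covariance $\Sigma$.

*Condition 4 implies (9).* Suppose that the condition holds in mode 1. Write $a_k=a_k^{(1)}$ and $S_k=\bigotimes_{i\ge2}a_k^{(i)}$. Then

$$\Big\|\sum_ka_k\otimes S_k\Big\|_\Sigma^2\le\sum_{k,l}\|a_k\otimes S_l\|_\Sigma\|a_l\otimes S_k\|_\Sigma\le\sum_{k,l}\|a_k\otimes S_l\|_\Sigma^2\le\sum_{\mathbf k}\|a_{\mathbf k}\|_\Sigma^2.$$

The Cauchy–Schwarz inequality now gives (9).

*Inequality (9) implies $\rho_K=1$.* Given a linear rule of rank one, apply (9) with $x$ equal to a coordinate tensor $\mathbf e_{\mathbf j}$ and $a_{\mathbf k}=A_{\mathbf k}\mathbf e_{\mathbf j}$. Sum over $\mathbf j$ and apply Cauchy–Schwarz. This gives

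$$\sum_k\operatorname{tr}(\Sigma A_{k\cdots k})\le\Big\{\sum_{\mathbf k}\operatorname{tr}(\Sigma A_{\mathbf k}A_{\mathbf k}^\top)\Big\}^{1/2}(\operatorname{tr}\Sigma)^{1/2},$$

which says that $\rho_K\le1$.

These two implications prove (i).

For (ii), the inner product of a tiling is a positive multiple of $\sum_{\mathbf n}\langle G_{\mathbf n}S,G_{\mathbf n}T\rangle_{\Sigma_0}$. Here $G_{\mathbf n}$ selects block $\mathbf n$ and applies $G$, so it is a Kronecker product of $m$ matrices. If (9) holds for $\Sigma_0$, apply it to each term and use Cauchy–Schwarz over $\mathbf n$. Thus (9) holds for the tiling, and its index is one.

Conversely, suppose that (9) fails for $x=\bigotimes_ix_i$ and vectors $a_k^{(i)}$. Complete $x_i$ to a basis, multiply the added vectors by $\eta>0$, and let $G_i$ have these columns, with $x_i$ first. Take $A_k^{(i)}=G_i^{-1}a_k^{(i)}\mathbf e_1^\top$. For the covariance $G^\top\Sigma_0G$, the ratio in (4) equals

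$$\frac{\sum_k\langle a_{k\cdots k},x\rangle_{\Sigma_0}}{\big(\sum_{\mathbf k}\|a_{\mathbf k}\|_{\Sigma_0}^2\big)^{1/2}\{\operatorname{tr}(G^\top\Sigma_0G)\}^{1/2}}.$$

As $\eta\to0$, the trace tends to $\|x\|_{\Sigma_0}^2$. So the ratio exceeds one for some $\eta>0$. The matrices $A_k^{(i)}\otimes I_N$ give the same ratio for the tiling, for every $N$. This proves (ii).

For (iii), it remains to deduce (1) from (9). Take $x=b\otimes T$ and

$$a_1^{(1)}=b,\qquad a_1^{(2)}=T,\qquad a_2^{(1)}=ta,\qquad a_2^{(2)}=tS,$$

with all other vectors zero. Bounding the right side of (9) by the arithmetic mean of the two squares gives

$$2t^2\langle a\otimes S,b\otimes T\rangle_{\Sigma_0}\le t^2\big(\|a\otimes T\|_{\Sigma_0}^2+\|b\otimes S\|_{\Sigma_0}^2\big)+t^4\|a\otimes S\|_{\Sigma_0}^2.$$

Divide by $t^2$ and let $t\to0$. Then (7) is nonnegative, which is equivalent to (1) by Remark 3.2. □

### A.4 Proof of Theorem 3.4

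For the upper bound, take $Z=UC'$ with $C'$ of rank at most $r$, and apply the second part of (8) to $C'-C$. For the lower bound, it suffices by (8) to show that $\Delta_r(C)\ge e_r^0(C)$.

In case (a), diagonalizing the Kronecker factors gives $\Sigma=\sum_\omega y_\omega y_\omega^\top$, where each $y_\omega$ is a rank-one tensor. Expression (3) becomes

$$\frac1d\sum_\omega\sum_{\mathbf j}\sum_{\mathbf k}\big(y_\omega^\top A_{\mathbf k}\mathbf e_{\mathbf j}-C_{\mathbf k}\,y_\omega^\top\mathbf e_{\mathbf j}\big)^2.$$

For fixed $\omega$ and $\mathbf j$, the array $(y_\omega^\top A_{\mathbf k}\mathbf e_{\mathbf j})_{\mathbf k}$ has rank at most $r$. The innermost sum is therefore at least $(y_\omega^\top\mathbf e_{\mathbf j})^2e_r^0(C)$. These coefficients sum to $\operatorname{tr}\Sigma=d$, which proves the claim.

In case (b), $\Delta_1(C)$ is unchanged by orthogonal transformations of the rows and columns of $C$, since these preserve both the uniform law of the frames and the class of linear rules. So we may take $C$ diagonal, with largest singular value $\sigma_1$. Put $y^2=\sum_{\mathbf k}\phi(A_{\mathbf k}A_{\mathbf k}^\top)$. Theorem 3.3(i), applied after changing signs in the first mode, gives $\sum_k|\phi(A_{kk})|\le y$. Hence (3) is at least

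$$|C|^2-2\sigma_1y+y^2\ge|C|^2-\sigma_1^2=e_1^0(C).\qquad\square$$

## References

Brandão, F. G. S. L. and Harrow, A. W. (2015). Estimating operator norms using covering nets. arXiv:1509.05065.

Ding, S. and Cook, R. D. (2015). Tensor sliced inverse regression. *Journal of Multivariate Analysis*, 133:216–231.

DiVincenzo, D. P., Shor, P. W., Smolin, J. A., Terhal, B. M., and Thapliyal, A. V. (2000). Evidence for bound entangled states with negative partial transpose. *Physical Review A*, 61:062312.

Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications*, 32:1149–1165.

Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *The Annals of Statistics*, 21:867–889.

Hillery, M. and Zubairy, M. S. (2006). Entanglement conditions for two-mode states. *Physical Review Letters*, 96:050503.

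Horodecki, M., Horodecki, P., and Horodecki, R. (1998). Mixed-state entanglement and distillation: Is there a "bound" entanglement in nature? *Physical Review Letters*, 80:5239–5242.

Hoyos, P. and Kileel, J. (2026). Singular value decompositions over $*$-algebras with applications to tensor decompositions. arXiv:2610.40450.

Khanna, R., Elenberg, E. R., Dimakis, A. G., Ghosh, J., and Negahban, S. (2017). On approximation guarantees for greedy low rank optimization. In *Proceedings of the 34th International Conference on Machine Learning*.

Latała, R. (2006). Estimates of moments and tails of Gaussian chaoses. *The Annals of Probability*, 34:2315–2331.

Li, B., Kim, M. K., and Altman, N. (2010). On dimension folding of matrix- or array-valued statistical objects. *The Annals of Statistics*, 38:1094–1121.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86:316–327.

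Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Peres, A. (1996). Separability criterion for density matrices. *Physical Review Letters*, 77:1413–1415.

Razenshteyn, I., Song, Z., and Woodruff, D. P. (2016). Weighted low rank approximations with provable guarantees. In *Proceedings of the 48th ACM Symposium on Theory of Computing*.

Shalev-Shwartz, S., Gonen, A., and Shamir, O. (2011). Large-scale convex minimization with a low-rank constraint. In *Proceedings of the 28th International Conference on Machine Learning*.

Stegeman, A. and Comon, P. (2010). Subtracting a best rank-1 approximation may increase tensor rank. *Linear Algebra and its Applications*, 433:1276–1300.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230.

Verstraete, F., Audenaert, K., and De Moor, B. (2001). Maximally entangled mixed states of two qubits. *Physical Review A*, 64:012316.

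Woodruff, D. P. and Yasuda, T. (2024). Reweighted solutions for weighted low rank approximation. arXiv:2406.02431.

Xing, X., Zeng, P., Ye, Y., and Zhong, W. Parsimonious tensor dimension reduction. Manuscript.

Zhang, T. and Golub, G. H. (2001). Rank-one approximation to high order tensors. *SIAM Journal on Matrix Analysis and Applications*, 23:534–550.
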